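\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A Short Proof that Dynamic Watermarking Detects\\
Generalized Replay Attacks on LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\alim}{as-lim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\textstyle\frac{1}{N}\sum_{n=0}^{N-1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Dynamic watermarking exposes sensor attacks by adding private noise to the control input. Hespanhol, Porter, Vasudevan, and Aswani designed a watermarking test for stabilizable and detectable LTI systems with independent Gaussian noises, in which a watermark with full rank covariance reaches the output. Their main theorem states that a generalized replay attack passing this test has zero average power. This paper gives a short, self-contained proof under the same hypotheses. It uses one observation twice: the first nonzero value of an attack appears in the noise-free observer residual with only its sign changed. The proof also repairs two steps of the original argument, and it shows that a passing attack in this model is just an exponentially decaying transient. A separate argument extends the result to independent noises with finite variance.
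\end{abstract}

\section{INTRODUCTION}

A feedback controller can be misled by an attacker who replaces its measurements with plausible false ones, a danger made well known by Stuxnet \cite{langner}. Watermarking defends against this by exciting the plant with a private random signal and checking that the measurements respond to it.

Hespanhol, Porter, Vasudevan, and Aswani \cite{hpva} constructed such a test for MIMO LTI systems with partial observations. They consider \emph{generalized replay attacks}, which rescale the true output and add the output of an independently simulated system. For Gaussian noise and a full rank watermark that reaches the output, their Theorem 1 says the test is \emph{detection consistent}: an attack of this form that passes has zero average power. This paper gives a simpler proof of that theorem. The main point is that the residual covariance under attack never has to be computed, because it is enough to look at the first nonzero term of an impulse response.

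\subsection{Watermarking for LTI Systems}

Mo and Sinopoli \cite{mo} introduced watermarking as a defense against replay attacks. Satchidanandan and Kumar \cite{sk} obtained zero-power guarantees against arbitrary attacks for particular classes of systems, whereas \cite{hpva} restricts the attack and allows a general system. The test of \cite{hpva} was later adapted to finite samples with bounded noise \cite{switch}, to uncertain noise covariances \cite{olfat}, and to time-varying systems \cite{ltv,ltv2}. The proofs closest to ours are those of \cite{hpva} and \cite{ltv}.

\subsection{Origins of the Ideas}

We keep the order of the argument in \cite{hpva}, which first rules out the rescaling and then the simulated noise. The splitting of the residual into a nominal part and an attack part appears in \cite{ltv}. Our two lemmas are elementary forms of known facts, and we prove both. The first is the causal invertibility of an innovations filter \cite{ksh}. The second is a case of the equivalence between convergence in probability and in mean for Gaussian polynomials of bounded degree \cite[Ch.~6]{janson}. Our contribution is to show that these two facts suffice.

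\subsection{Outline}

Section \ref{sec:model} sets up the model, and Sect. \ref{sec:intuition} uses a scalar example to show what a proof must handle. The whole proof is in Sect. \ref{sec:proof}. Section \ref{sec:nong} gives an extension to non-Gaussian noise, and Sect. \ref{sec:compare} compares our argument with earlier ones.

\section{LTI System and Attack Model}
\label{sec:model}

We use the model of \cite{hpva}. Let $(A,B)$ be stabilizable and $(A,C)$ detectable, and fix any gains $K,L$ for which $F=A+BK$ and $G=A+LC$ are Schur stable. The plant, measurement, and observer are
\begin{equation}
\begin{aligned}
x_{n+1} &= Ax_n+B(K\hat{x}_n+e_n)+w_n,\\
y_n &= Cx_n+z_n+v_n,\\
\hat{x}_{n+1} &= F\hat{x}_n+Be_n+L(C\hat{x}_n-y_n),
\end{aligned}
\end{equation}
where $e_n$ is the watermark. For a fixed $\alpha\in\mathbb{R}$, the attack is
\begin{equation}
\label{eqn:attack}
\begin{aligned}
v_n &= \alpha(Cx_n+z_n)+C\xi_n+\zeta_n,\\
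\xi_{n+1} &= F\xi_n+\omega_n.
\end{aligned}
\end{equation}
The noises $e,w,z,\omega,\zeta$ are mutually independent sequences of i.i.d. zero mean Gaussian vectors. Their covariances are $\Sigma_E,\Sigma_W,\Sigma_Z,\Sigma_O,\Sigma_S$, and the last four may be singular. We set $e_n=0$ for $n<0$. The initial states $x_0,\hat{x}_0,\xi_0$ are arbitrary fixed vectors; random initial states independent of the noises are covered by conditioning on them.

Independence is partly implicit in \cite{hpva}, where it is used to compute expectations (see also \cite[Sect.~II]{ltv}). It cannot simply be dropped, since the attack $v_n=\zeta_n=-2z_n$ only reverses the sign of the measurement noise.

In terms of the observer error $\delta_n=\hat{x}_n-x_n$ and the residual $r_n=C\hat{x}_n-y_n$, the dynamics are
\begin{equation}
\label{eqn:state}
x_{n+1}=Fx_n+BK\delta_n+Be_n+w_n
\end{equation}
and
\begin{equation}
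\label{eqn:filter}
\begin{aligned}
\delta_{n+1} &= G\delta_n-w_n-L(z_n+v_n),\\
r_n &= C\delta_n-z_n-v_n.
\end{aligned}
\end{equation}
Each signal at time $n$ is an affine function of finitely many noise values, so all signals are jointly Gaussian. By time invariance, the coefficient of a noise value depends only on its lag and is given by the impulse response. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\section{Intuition for the Proof}
\label{sec:intuition}

Consider the scalar system $A=B=C=1$ with $L=-1$ and $K=f-1$, where $|f|<1$. Then $F=f$ and $G=0$. This example displays two difficulties.

First, the observer can absorb most of an attack. If $\alpha=0$ and $\Sigma_S=0$, then $v_n=\xi_n$ has power $P=\Sigma_O/(1-f^2)$. By (\ref{eqn:filter}) it adds $v_{n-1}-v_n$ to the residual, and
\begin{equation}
\label{eqn:example}
\textstyle\lim_n \E(v_{n-1}-v_n)^2=2(1-f)P.
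\end{equation}
This is an arbitrarily small fraction of $P$ when $f$ is near one. However, the observer reacts one step late, and so it cannot absorb the \emph{first} nonzero value of an attack. This is Lemma \ref{lemma:first}.

Second, an attack can destabilize the loop. The dynamics of $(x_n,\delta_n)$ have characteristic polynomial $\lambda^2-f\lambda+\alpha(1-f)$, which has a root larger than one when $\alpha<-1$. Hence we cannot appeal to stationarity to replace sample averages by expectations. Lemma \ref{lemma:mean} justifies this replacement without stability.

\section{Proof of Detection Consistency}
\label{sec:proof}

Let $\Sigma_\Delta=\sum_{j\geq0}G^j(\Sigma_W+L\Sigma_ZL^\T)(G^j)^\T$, which is the unique solution of $\Sigma_\Delta=G\Sigma_\Delta G^\T+\Sigma_W+L\Sigma_ZL^\T$. Let $\bar{r}_n$ be the \emph{nominal residual}, meaning the output of (\ref{eqn:filter}) when $\delta_0=0$ and $v\equiv0$. In that case $\delta_n$ is independent of $z_n$, and its covariance is a partial sum of the above series. Thus
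\begin{equation}
\label{eqn:nominal}
\textstyle\lim_n\E(\bar{r}_n\bar{r}_n^\T)=\Sigma_R:=C\Sigma_\Delta C^\T+\Sigma_Z.
\end{equation}

\begin{lemma}
\label{lemma:first}
Consider (\ref{eqn:filter}) with $\delta_0=0$, $w\equiv0$, $z\equiv0$, and any input $v$. If $v_j=0$ for all $j<n$, then $\delta_0=\cdots=\delta_n=0$ and $r_n=-v_n$. In particular, $r\equiv0$ implies $v\equiv0$.
\end{lemma}

\begin{proof}
For $j<n$ we have $\delta_{j+1}=G\delta_j$, which gives the first claim. If $v\not\equiv0$, apply this claim at the first $n$ with $v_n\neq0$ to get $r_n\neq0$.
\end{proof}

\begin{lemma}
\label{lemma:mean}
Let $\psi_n$ be Gaussian vectors with arbitrary means and dependence. If $S_N=\avg\psi_n\psi_n^\T$ converges in probability to a constant matrix $S$, then $\E S_N\to S$.
\end{lemma}

\begin{proof}
Write $\|X\|_2=(\E X^2)^{1/2}$. A scalar $g\sim\mathcal{N}(\mu,\sigma^2)$ satisfies $\E g^4=\mu^4+6\mu^2\sigma^2+3\sigma^4\leq3(\E g^2)^2$, and $Q_N=\trace S_N$ is a finite sum of squares of such variables. With $c=1+\trace S$, the triangle and Cauchy--Schwarz inequalities give, respectively,
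\begin{equation}
\tfrac{1}{\sqrt{3}}\|Q_N\|_2\leq\E Q_N\leq c+\|Q_N\|_2\,\mathbb{P}(Q_N>c)^{1/2}.
\end{equation}
The probability tends to zero, so $\|Q_N\|_2$ is bounded. The entries of the positive semidefinite matrix $S_N$ are at most $Q_N$ in absolute value. They are therefore uniformly integrable, and so they converge in mean.
\end{proof}

With $k'=\min\{k\geq0\ |\ CF^kB\neq0\}$, the test of \cite{hpva} consists of the two almost sure limits
\begin{align}
&\textstyle\alim_N\avg r_nr_n^\T=\Sigma_R,\label{eqn:test1}\\
&\textstyle\alim_N\avg r_ne_{n-k'-1}^\T=0.\label{eqn:test2}
\end{align}
The next result is \cite[Theorem 1]{hpva} with a sharper conclusion.

\begin{theorem}
\label{thm:main}
In the model of Sect. \ref{sec:model}, let $\Sigma_E$ have full rank and let $k'$ exist. If (\ref{eqn:test1})--(\ref{eqn:test2}) hold, then
\begin{equation}
\label{eqn:trivial}
\alpha=0,\quad\Sigma_S=0,\quad CF^j\Sigma_O=0\ \text{ for all }j\geq0.
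\end{equation}
Consequently $v_n=CF^n\xi_0$ almost surely, and
\begin{equation}
\label{eqn:power}
\textstyle\alim_N\avg v_n^\T v_n=0.
\end{equation}
\end{theorem}

\begin{proof}
Stack $r_n$ and $e_{n-k'-1}$ into a vector $\psi_n$. Every block of $S_N$ converges to a constant, by the test or by the law of large numbers for $e$. So by Lemma \ref{lemma:mean}, the limits (\ref{eqn:test1})--(\ref{eqn:test2}) also hold in expectation.

\emph{Step 1: Response to the watermark.} Apply an impulse $e_0=a$, with all other noise values and all initial states zero. Then $v_n=\alpha Cx_n$ and $v_0=0$. If $n\geq1$ and $v_j=0$ for all $j<n$, then Lemma \ref{lemma:first} and (\ref{eqn:state}) give $x_n=F^{n-1}Ba$ and
\begin{equation}
\label{eqn:impulse}
-r_n=v_n=\alpha CF^{n-1}Ba.
\end{equation}
The right side vanishes for $n\leq k'$, so by induction (\ref{eqn:impulse}) holds for $1\leq n\leq k'+1$. Returning to the noisy system, independence gives
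\begin{equation}
\E(r_ne_{n-k'-1}^\T)=-\alpha CF^{k'}B\Sigma_E\quad\text{for all }n>k'.
\end{equation}
This matrix is zero by (\ref{eqn:test2}) in expectation. Since $CF^{k'}B\neq0$ and $\Sigma_E$ is invertible, $\alpha=0$.

\emph{Step 2: Response to the attacker's noise.} Stack $\omega_n$ and $\zeta_n$ into a vector $\eta_n$, whose covariance is $\Gamma\Gamma^\T$ for $\Gamma=\diag(\Sigma_O^{1/2},\Sigma_S^{1/2})$. Since $\alpha=0$, superposition in (\ref{eqn:attack}) and (\ref{eqn:filter}) gives
\begin{equation}
\label{eqn:split}
\begin{aligned}
v_n&=\textstyle CF^n\xi_0+\sum_{j=0}^nV_j\eta_{n-j},\\
r_n&=\textstyle\mu_n+\bar{r}_n+\sum_{j=0}^nR_j\eta_{n-j}.
\end{aligned}
\end{equation}
Here $\mu_n$ is the deterministic response to $\delta_0$ and $\xi_0$, while $V_0=\begin{bmatrix}0&\mathbb{I}\end{bmatrix}$ and $V_j=\begin{bmatrix}CF^{j-1}&0\end{bmatrix}$ for $j\geq1$. The sequence $(R_j)$ is, column by column, the output of the system in Lemma \ref{lemma:first} for the input $(V_j)$. By independence,
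\begin{equation}
\label{eqn:pyth}
\textstyle\E|r_n|^2-\E|\bar{r}_n|^2=|\mu_n|^2+\sum_{j=0}^n|R_j\Gamma|^2.
\end{equation}
The time average of the left side tends to zero, by (\ref{eqn:nominal}) and by (\ref{eqn:test1}) in expectation. For each $j$, the right side is at least $|R_j\Gamma|^2$ for all $n\geq j$. Hence $R_j\Gamma=0$ for all $j$, and Lemma \ref{lemma:first} gives $V_j\Gamma=0$ for all $j$. This proves (\ref{eqn:trivial}) and leaves $v_n=CF^n\xi_0$ almost surely. As $F$ is Schur stable, (\ref{eqn:power}) follows.
\end{proof}

The sufficient condition in \cite[Corollary 1]{hpva} follows as well.

\begin{corollary}
In Theorem \ref{thm:main}, the delay $k'$ exists whenever $(A,B)$ is controllable and $(A,C)$ is observable.
\end{corollary}

\begin{proof}
State feedback preserves controllability, so the columns of the matrices $F^kB$ span the state space. If every $CF^kB$ were zero, then $C=0$, contradicting observability.
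\end{proof}

\section{Non-Gaussian Version of Theorem}
\label{sec:nong}

This section is not needed for Theorem \ref{thm:main}. Gaussianity entered only through Lemma \ref{lemma:mean}, and we can replace that lemma by two standard limit theorems.

(a) If $\psi_n$ is the output of a Schur stable LTI system with a fixed initial state and zero mean i.i.d. inputs of finite variance, then $\alim_N\avg\psi_n\psi_n^\T=\lim_n\E(\psi_n\psi_n^\T)$. This is Birkhoff's ergodic theorem for the stationary solution, which differs from $\psi_n$ by an exponentially decaying term.

(b) Let $\epsilon_n$ be a scalar martingale difference sequence for a filtration $\mathcal{F}_n$, with bounded conditional variances, and let $s_n$ be $\mathcal{F}_{n-1}$-measurable. Then $\sum_{n<N}s_n\epsilon_n=o(\sum_{n<N}s_n^2)+O(1)$ almost surely \cite[Lemma 2]{laiwei}. We take the idea of applying this to watermarking from \cite{sk}.

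\begin{proposition}
In the model of Sect. \ref{sec:model}, allow the five independent i.i.d. noise sequences to have any zero mean distributions with finite variance. Let $\Sigma_E$ have full rank, let $k'$ exist, and let $\mathcal{T}$ be the event that the averages in (\ref{eqn:test1})--(\ref{eqn:test2}) converge to the stated values. Then $\mathbb{P}(\mathcal{T})=1$ if (\ref{eqn:trivial}) holds, and $\mathbb{P}(\mathcal{T})=0$ otherwise.
\end{proposition}

\begin{proof}
When $\alpha=0$, fact (a) applies to the vector $\psi_n$ in the proof of Theorem \ref{thm:main}: take as state $\delta_n$, $\xi_n$, and the previous $k'+1$ values of $e$. If (\ref{eqn:trivial}) holds, then $r_n=\mu_n+\bar{r}_n$ with $\mu_n\to0$ and $\bar{r}$ independent of $e$, so $\mathbb{P}(\mathcal{T})=1$.

Conversely, suppose $\mathbb{P}(\mathcal{T})>0$. Let $\mathcal{F}_n$ be generated by $e_0,\ldots,e_n$ and the entire sequences $w,z,\omega,\zeta$. The impulse response in Step 1 shows that
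\begin{equation}
r_{n+k'+1}=-\alpha CF^{k'}Be_n+s_n,
\end{equation}
where $s_n$ is $\mathcal{F}_{n-1}$-measurable. Almost surely on $\mathcal{T}$, both $r$ and $e$ have finite average power. There we have $\sum_{n<N}|s_n|^2=O(N)$, and so (b) gives $\avg s_ne_n^\T\to0$ entrywise. The limit in (\ref{eqn:test2}) is then $-\alpha CF^{k'}B\Sigma_E$, whence $\alpha=0$. Now (a) and $\mathbb{P}(\mathcal{T})>0$ imply $\lim_n\E(r_nr_n^\T)=\Sigma_R$. Step 2 uses only second moments, and it yields (\ref{eqn:trivial}).
\end{proof}

\section{Relationship to Existing Proofs}
\label{sec:compare}

The proof in \cite{hpva} obtains $\alpha=0$ from two inductions on powers of block closed-loop matrices (its Lemma 1 and Proposition 1) and an expansion of the attacked trajectory. These are replaced here by (\ref{eqn:impulse}). That proof passes from almost sure limits to expectations without justification, which Lemma \ref{lemma:mean} supplies.

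For $\alpha=0$, the proof in \cite{hpva} takes the limiting residual covariance to be $\Sigma_R$ plus the limiting covariance of $v_n$. This omits the effect of $v$ on $\delta$. By (\ref{eqn:example}), the formula is in general not even a lower bound. Step 2 needs no such formula, and it never computes the matrices $R_j$.

The proof in \cite{ltv} does account for the effect of the attack on the observer. It treats time-varying systems, which we do not, and it proceeds through five intermediate theorems (III.7--III.11) and an appendix of limit results. It assumes that the feedback and observer matrices have norm less than one, that the process and measurement noise covariances have full rank, and that the analogue of $k'=0$ holds. The last assumption is relaxed in \cite{ltv2}. These works use limits in probability. For fixed initial states our proof also accepts the test in that weaker sense, since this is all that Lemma \ref{lemma:mean} requires.

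\section{Conclusion}

This paper gave a short proof of the detection consistency theorem of \cite{hpva}. An observer cannot cancel the first nonzero value of an attack. Applying this fact to the watermark removes the rescaling of the output, and applying it to the attacker's noise removes everything else except a decaying transient. The argument relies on time invariance and on the attack model (\ref{eqn:attack}), and it makes no claim about arbitrary attacks. A natural next question is whether a quantitative form of Lemma \ref{lemma:first} can also shorten the time-varying theory.

\end{document}
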